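# How Many Source Domains Does a Trusted Direction Cost? Dimension-Free Guarantees for Spiked Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiked acceptance regions for open-set domain generalization give $k$ directions their own scales and share one scale among the other $d-k$. Existing analysis chooses $k$ from the discrepancy between sources, under an assumed bound on domain shift. We ask how many source domains are needed to trust $k$ directions when no such bound is available. The goal is to cover an unseen domain with probability $1-\delta$ while staying within a factor $1+\eta$ of the volume radius of the best $k$-spiked support. We prove that order $k/(\eta\delta)$ sources are necessary in high dimension. Up to a factor $\log(1/\eta)\log(1/\delta)$, this many suffice in every dimension and at every condition number, although the support has about $kd$ parameters. The main tool is a water-filled coreset of size $O((k/\eta)\log(1/\eta))$, where general enclosing-ellipsoid coresets have size $O(d/\eta)$. For exchangeable domains, we also determine the high-dimensional constant. With $m=\lfloor\delta(S+1)\rfloor$ for $S$ sources, the optimal ratio is infinite if $m\le k$, and otherwise lies between $(m+1)/(m+1-k)$ and $m/(m-k)$.

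## 1 Introduction

An open-set classifier deployed in a new domain must keep shifted samples of a known class inside its acceptance region while exposing little volume to unknown classes. AdaSpike (Anonymous, 2027) addresses this trade-off with *spiked supports*, which are ellipsoids with $k$ individually scaled axes and a common floor on the remaining axes. This shape minimizes a robust risk bound when the class second moment lies in a nuclear-norm ball around its source estimate. In practice, the radius of the ball is set to the largest observed discrepancy between sources. Agreement among three sources, however, is weaker evidence than agreement among three hundred. This leads to our question: *How many source domains are needed before $k$ directions can be trusted?*

General tools give answers that grow with the feature dimension $d$. Bounds on the number of domains through VC dimension (Dwork et al., 2025) pay for a family with about $kd$ parameters. Volume guarantees for confidence ellipsoids use order $d^2$ samples (Gao et al., 2025a;b). Coresets for enclosing ellipsoids use order $d/\eta$ points (Bhaskara et al., 2023).

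We show that the dimension can be removed. A source can be unusual in two ways: it can dominate one of the $k$ long axes, or it can spread its mass over the floor. Few sources can do the first, and an isotropic floor covers the second wherever the mass lands. The difficulty is that a learner does not know the long axes and will also fit spurious ones. We show that each spurious axis saves enough volume to pay for the error it introduces.

We make three contributions.

- We determine the number of sources needed to compete with $k$-spiked supports, uniformly over the dimension. It is $k/(\eta\delta)$, up to logarithms in $\eta$ and $\delta$. The lower bound holds for acceptance regions of any shape.
- We give a leave-one-domain-out rule whose high-dimensional ratio $m/(m-k)$ is optimal for exchangeable domains, up to replacing $m$ by $m+1$.
- We identify a form of source agreement that removes the dependence on $k$. If the sources agree within a factor $L$ on the spike subspace, the same rule attains ratio $1+L/(m-1)+o(1)$ for any $k=o(d)$.

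## 2 Theoretical Analysis

**Problem Setup.** Fix a representation, a known class and its prototype, and identify the tangent space at the prototype with $\mathbb R^d$. A domain is summarized by its tangent second moment $T=\mathbb E[\xi\xi^\top]\succ0$. We observe sources $T_1,\dots,T_S$, and $T_0$ is the unseen target. The domains are either i.i.d. from an arbitrary meta-distribution or, more generally, exchangeable.

For a fixed threshold $\rho>1$, a support matrix $M\succ0$ defines the region
$$A(M)=\{\xi:\xi^\top M^{-1}\xi\le\rho\}.$$
It is *$k$-spiked* if $M=\sigma^2I+U\Lambda U^\top$, where $U$ has $k$ orthonormal columns and $\Lambda\succeq0$. We call $\sigma^2$ its floor and assume $1\le k<d$ throughout. We measure a region by its volume radius
$$r(A)=\left(\frac{\operatorname{vol}A}{\operatorname{vol}A(I)}\right)^{1/d},\qquad r(M):=r(A(M))=\det(M)^{1/(2d)}.$$

**Definition 1 (Coverage).** A measurable region $A$ *covers* $T$ if $\Pr(\xi\notin A)\le1/\rho$ for every distribution with second moment $T$.

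A support $M$ covers $T$ exactly when $\operatorname{tr}(TM^{-1})\le1$ (Lemma 1). Coverage and volume are therefore the false-rejection and false-acceptance terms of the AdaSpike risk bound.

**Definition 2 (Valid and Competitive Rules).** A rule maps the sources, possibly with randomization, to a region $\widehat A$. It is *$\delta$-valid* if $\widehat A$ covers $T_0$ with probability at least $1-\delta$ under every law of the domains in the stated model. It is *$R$-competitive* if $r(\widehat A)\le R\,r(M)$ for every $k$-spiked $M$ that covers all sources.

In particular, a competitive rule competes with an oracle that knows all plausible domains and chooses the smallest $k$-spiked support covering them.

Our first result is deterministic. It concerns a support $W(B_{\mathcal I},\tau)$, defined in Sec. 3.1, that applies a floor $\tau$ to the spectrum of a scaled sum $B_{\mathcal I}$ of selected domains.

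**Theorem 1 (Dimension-Free Coreset).** *Let $0<\eta\le1/2$ and*
$$n_\star=\left\lfloor\frac{12800\,k}{\eta}\left\lceil\log_2\frac1\eta\right\rceil\right\rfloor .$$
*Suppose a $k$-spiked support $M^\star$ covers a finite family of second moments. Then there are a multiset $\mathcal I$ of at most $n_\star$ members and a floor $\tau>0$ such that $W=W(B_{\mathcal I},\tau)$ covers the whole family, has at most $9k/\eta$ eigenvalues above $\tau$, and satisfies*
$$r(W)\le\frac{r(M^\star)}{1-\eta}.$$

The number of selected domains is independent of $d$, of the size of the family and of the lengths of the spikes. A support with such a short description generalizes to new domains.

**Theorem 2 (Sufficient Sources in Every Dimension).** *There is an absolute constant $C$ such that, for $0<\eta,\delta\le1/2$ and*
$$S\ge C\,\frac{k}{\eta\delta}\log\frac1\eta\log\frac1\delta,$$
*the coreset rule of Sec. 3.1 is $\delta$-valid for i.i.d. domains and $(1-\eta)^{-1}$-competitive.*

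When there are far fewer sources than dimensions, a simpler rule avoids both logarithms.

**Theorem 3 (Leave-One-Domain-Out Floor).** *For $1\le m\le S$ and $c>0$, the support $\widehat M$ of Sec. 3.2 is $\frac m{S+1}$-valid for exchangeable domains. Let $M=\sigma^2I+U\Lambda U^\top$ be any $k$-spiked support covering the sources. Let $L\ge1$ satisfy $U^\top T_sU\preceq L\,U^\top T_{s'}U$ for all sources $s,s'$, and set*
$$\kappa=\min\left\{k,\frac{mL}{L+m-1}\right\}.$$
*Whenever the denominator below is positive,*
$$\frac{r(\widehat M)^2}{r(M)^2}\le\frac{1}{(1-\kappa/m)^2-k/(cm)}+\frac{cS}{d}.\tag{1}$$

Since $\kappa\le k$ for every $L$, the choice $c=\sqrt d$ gives the competitive ratio $m/(m-k)+o(1)$ as $d\to\infty$, simultaneously for all $k<m$. The next result shows that no other shape of region does substantially better.

**Theorem 4 (Necessary Sources).** *Fix $S$, $k$ and $\delta\in(0,1)$, and let $m=\lfloor\delta(S+1)\rfloor$. No rule is both $\delta$-valid and $R$-competitive in any of the following cases.*

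1. *The domains are exchangeable, $m\le k$, and $R<\infty$.*
2. *The domains are exchangeable, $m>k$, $R<\frac{m+1}{m+1-k}$, and $d$ is sufficiently large.*
3. *The domains are i.i.d., $\delta<1/2$, $2\delta S<k$, and $R<\infty$.*
4. *The domains are i.i.d., $\delta<1/2$, $R^2<1+\frac{k}{2\delta S+k}$, and $d$ is sufficiently large.*

For $\eta\le1/8$ we have $(1-\eta)^{-2}\le1+3\eta$. Case 4 therefore forces $S\ge k/(12\eta\delta)$, which matches Theorem 2 up to its logarithms. For exchangeable domains, a finite ratio is attainable exactly when $m>k$. The optimal ratio $R_d^\star$ then satisfies
$$\frac{m+1}{m+1-k}\le\liminf_{d\to\infty}R_d^\star\le\limsup_{d\to\infty}R^\star_d\le\frac{m}{m-k}.\tag{2}$$
Thus each trusted direction costs about $R/((R-1)\delta)$ source domains at ratio $R$. All proofs are in Appendix A.

## 3 Method

### 3.1 Water-Filled Coreset Supports

**Support Construction.** Set
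$$J=\lceil\log_2(1/\eta)\rceil,\qquad\theta=\tfrac14\min\{1,\sqrt{\eta d/k}\},\qquad a=\frac{\theta^2}{200J}.$$
For $i=0,\dots,J$, let $t_i=1-i\theta/J$, and let $p_i\propto2^{-i}$ be weights summing to one. Scalar functions act on symmetric matrices through their eigenvalues. For a multiset $\mathcal I$ of domains, define
$$B_{\mathcal I}=a\sum_{s\in\mathcal I}T_s,\qquad W(B,\tau)^{-1}=\sum_{i=0}^Jp_i\left[\max\left(\frac{B}{t_i-20a},\ \tau\right)\right]^{-1}.\tag{3}$$
Each bracket is a water-filled matrix of the kind used by AdaSpike. Averaging over nearby scales keeps the floor flat and softens the transition from floor to spike.

**Support Selection.** For each multiset $\mathcal I$ of at most $n_\star$ sources, take the least $\tau\ge0$ for which $W(B_{\mathcal I},\tau)$ covers all sources. The *coreset rule* returns the candidate with the smallest determinant.

### 3.2 Leave-One-Domain-Out Floors

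Let $G=\sum_{s=1}^ST_s$. For each source, compute the smallest isotropic term with which the other sources cover it:
$$\lambda_s=\min\left\{\lambda\ge0:\operatorname{tr}\!\left[T_s\big(c(G-T_s)+\lambda I\big)^{-1}\right]\le1\right\}.\tag{4}$$
Let $\widehat\lambda$ be the $m$-th largest of these values, and return
$$\widehat M=cG+\widehat\lambda I.$$
The computation takes one eigendecomposition and one scalar search per source.

## 4 Analysis

**Discrepancy vs. Held-Out Floors.** A floor based on nuclear-norm discrepancy can be arbitrarily wasteful, even with unlimited sources. Let $d\ge3$, and suppose the sources take the two values $\operatorname{diag}(1,\varepsilon I)$ and $\operatorname{diag}(2,\varepsilon I)$, with $\varepsilon<1/2$. Their discrepancy is one, so the AdaSpike floor equation gives $\tau=\varepsilon+1/(d-1)$. Any multiple of the resulting closed-form support that covers both values has determinant at least $(d-1)^{-(d-1)}$.

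The $1$-spiked support $\operatorname{diag}(4,2(d-1)\varepsilon I)$ also covers both values, and its determinant tends to zero with $\varepsilon$. The discrepancy floor spreads a disagreement in one direction over all the others. The bounds of Theorems 2 and 3 are uniform in $\varepsilon$.

**Few Sources and Many Directions.** Anonymous (2027) reports values of $k$ between 34 and 56 with $S=3$. By Theorem 4, no distribution-free rule is competitive in this regime, so a guarantee must use some structure of the data. Theorem 3 gives a sufficient structure. For fixed $S$ and $L$, any $k=o(d)$, and $c=\sqrt{kd}$, the ratio is at most
$$1+\frac{L}{m-1}+o(1)\qquad(m\ge2).$$
About $2/\delta$ sources then give ratio $1+L+o(1)$. No agreement is required outside the spike subspace.

## 5 Related Work

**Spiked Supports and Multi-Domain Geometry.** The support family and its trace and determinant criteria come from Anonymous (2027). Fries et al. (2026) prove worst-case guarantees for low-rank approximation when the target covariance lies in the convex hull of the sources. Dwork et al. (2025) characterize the number of domains needed for classification by a shattering dimension. We study the number needed for near-optimal volume, and we allow targets outside the convex hull.

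**Confidence Ellipsoids.** Gao et al. (2025a;b) compete in volume radius with balls and with ellipsoids of bounded condition number. Their algorithms run in polynomial time, handle unknown centers and outliers, and use order $d^2$ samples. Our benchmark is centered and has unbounded condition number, and our sample size does not depend on $d$. Our validity proofs use sample compression (Littlestone & Warmuth, 1986) and leave-one-out rank arguments (Barber et al., 2021), which Duchi et al. (2024) apply across environments.

**Coresets and Subset Selection.** The closest result to Theorem 1 is the $O(d/\eta)$ enclosing-ellipsoid coreset of Bhaskara et al. (2023), which builds on local search for determinant maximization (Madan et al., 2019). We borrow their use of local optimality. Our potential is logarithmic on large eigenvalues and linear on small ones, in the spirit of the relaxation of Nikolov (2015). The new step charges the discretization error of spurious spikes against the volume they save, and this replaces $d$ by $k$. Fractions of the form $(m+1)/(m+1-k)$ are familiar from column subset selection (Guruswami & Sinop, 2012) and maximum-volume approximation (Mikhalev & Oseledets, 2018). In (2), this fraction limits all prediction regions.

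## 6 Conclusion

The number of source domains needed to compete with a spiked support is governed by its number of spikes. Without a bound on domain shift, each trusted direction costs order $1/(\eta\delta)$ sources, up to logarithms and independently of the feature dimension. In high dimension, multiplicative agreement on the spike subspace removes the dependence on $k$. Appendix B lists what remains open.

## A Proofs of the Theoretical Results

### A.1 Basic Facts on Coverage

**Lemma 1.**

(a) *$A(M)$ covers $T$ if and only if $\operatorname{tr}(TM^{-1})\le1$.*

(b) *A region that covers $T$ contains every $z$ with $z^\top T^{-1}z<\rho$.*

(c) *If $X=ZV+E$ and $c,\lambda>0$, then*
$$\operatorname{tr}\left[X^\top(cZZ^\top+\lambda I)^{-1}X\right]\le\|V\|_F^2/c+\|E\|_F^2/\lambda .$$

*Proof.* (a) Sufficiency is Markov's inequality. Suppose $s=\operatorname{tr}(TM^{-1})>1$. Let $(\alpha_j,q_j)$ be the eigenpairs of $M^{-1/2}TM^{-1/2}$, and set $x=M^{1/2}\sum_j\pm\sqrt{\alpha_j}\,q_j$ with independent uniform signs. Then $\mathbb Exx^\top=T$ and $x^\top M^{-1}x=s$. Choose $1/\rho<p<\min\{1,s/\rho\}$. The vector equal to $x/\sqrt p$ with probability $p$, and to zero otherwise, has second moment $T$ and is rejected with probability $p$.

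(b) Choose $p\in(1/\rho,1)$ with $pzz^\top\preceq T$. Place mass $p$ at $z$ and the remaining mass on a centered Gaussian with covariance $(T-pzz^\top)/(1-p)$. This distribution has second moment $T$, so $z$ must be accepted.

(c) With $\Gamma=[\sqrt c\,Z,\ \sqrt\lambda\,I]$, we have $X=\Gamma\binom{V/\sqrt c}{E/\sqrt\lambda}$. The claim follows because $\Gamma^\top(\Gamma\Gamma^\top)^{-1}\Gamma$ is an orthogonal projection. □

### A.2 Proof of Theorem 1

For $t>0$ and $\gamma\ge0$, define
$$\phi_t(\gamma)=\begin{cases}\gamma,&\gamma\le t,\\ t+t\log(\gamma/t),&\gamma>t,\end{cases}\qquad u_t(\gamma)=\phi_t'(\gamma)=\min\{1,t/\gamma\}.$$
We first show that the error in linearizing $\operatorname{tr}\phi_t$ is controlled by the directions near or above the threshold $t$.

**Lemma 2.** *Let $t\in[1/2,1]$ and $B,\Delta\succeq0$, with $\operatorname{tr}[\Delta u_t(B)]\le b\le1/4$. Put $h_t(\gamma)=u_t(\gamma)\mathbf 1\{\gamma>t-b\}$. For either sign such that $B\pm\Delta\succeq0$,*
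$$\operatorname{tr}\phi_t(B\pm\Delta)\ge\operatorname{tr}\phi_t(B)\pm\operatorname{tr}[\Delta u_t(B)]-4b\operatorname{tr}[\Delta h_t(B)].$$

*Proof.* For $X,Y\succeq0$ with $X+Y\succ0$, we claim that
$$\operatorname{tr}\phi_t(X)\ge t\log\det\frac{X+Y}{t}+td-\operatorname{tr}Y,\tag{5}$$
with equality at $Y_X=\max(X,t)-X$. The equality follows eigenvalue by eigenvalue. For the inequality, concavity of $\log\det$ gives
$$t\log\det(X+Y)-t\log\det(X+Y_X)\le\operatorname{tr}[u_t(X)(Y-Y_X)]\le\operatorname{tr}Y-\operatorname{tr}Y_X,$$
because $u_t(X)\preceq I$ and $u_t(X)Y_X=Y_X$.

Write $s=\operatorname{tr}[\Delta u_t(B)]$, $h=\operatorname{tr}[\Delta h_t(B)]$ and $D=\max(B,t)$. Let $\Pi$ be the spectral projection of $B$ onto eigenvalues at most $t-b$. Then $\operatorname{tr}(\Pi\Delta\Pi)=s-h\le b$ and $D-B\succeq b\Pi$. Hence
$$Y=D-B\mp\Pi\Delta\Pi\succeq0.$$
Set $\widetilde\Delta=D^{-1/2}\Delta D^{-1/2}$ and $Z=\widetilde\Delta-\Pi\widetilde\Delta\Pi$, so that
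$$B\pm\Delta+Y=D^{1/2}(I\pm Z)D^{1/2}.$$
The matrix $Z$ is a difference of two positive semidefinite matrices of norm at most $b/t$, so $\|Z\|_{\rm op}\le1/2$. Moreover,
$$\operatorname{tr}Z=h/t,\qquad\|Z\|_F^2\le2\operatorname{tr}[(I-\Pi)\widetilde\Delta^2]\le2bh/t^2.$$
Apply (5) to $X=B\pm\Delta$, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. This gives
$$\operatorname{tr}\phi_t(B\pm\Delta)-\operatorname{tr}\phi_t(B)\ge t\log\det(I\pm Z)\pm(s-h)\ge\pm s-2bh/t.$$
Since $t\ge1/2$, the lemma follows. □

*Proof of Theorem 1.* The construction (3) commutes with a common rescaling of the domains and the floor. We may therefore assume that $M=M^\star/(1-\eta)$ has floor one. Its eigenvalues satisfy $\mu_1\ge\dots\ge\mu_k\ge\mu_{k+1}=\dots=\mu_d=1$, and every member $T$ of the family satisfies $\operatorname{tr}(TM^{-1})\le1-\eta$.

Let $t$ be a random variable equal to $t_i$ with probability $p_i$. All expectations in this proof are over $t$. Put $t'=t-20a$ and $b=4a$. Note that $a\le1/3200$, $t\in[1-\theta,1]$ and $t'\ge1/2$.

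**(A) Selecting the domains.** Let $F(B)=\mathbb E\operatorname{tr}\phi_t(B)$, and choose a multiset $\mathcal I$ maximizing $F(B_{\mathcal I})-a|\mathcal I|$. A maximizer exists because $F(B_{\mathcal I})$ grows at most logarithmically in $|\mathcal I|$. Write $B=B_{\mathcal I}$ and $n=|\mathcal I|$, and let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $B$. Set $W=W(B,1)$, so that $W^{-1}=\mathbb Eu_{t'}(B)$.

For every member $T$ and every $s\in\mathcal I$, optimality gives
$$F(B+aT)-F(B)\le a\le F(B)-F(B-aT_s).\tag{6}$$

We claim that $\operatorname{tr}[aTu_1(B)]\le b$ for every member $T$. Otherwise, some multiple $\Delta\preceq aT$ of $T$ has $\operatorname{tr}[\Delta u_1(B)]=b$. Since $u_1/2\le u_t\le u_1$ and $h_t\le u_t$, monotonicity of $F$ and Lemma 2 give
$$F(B+aT)-F(B)\ge(1-4b)b/2>a,$$
contradicting (6). Thus Lemma 2 applies to $\Delta=aT$ for every member and every value of $t$.

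**(B) Covering the family.** The first inequality in (6) and Lemma 2 give
$$\operatorname{tr}\big[T\,\mathbb E(u_t-16ah_t)(B)\big]\le1.$$
For $\gamma\le t-b$, the function $u_t-16ah_t$ equals one. For $\gamma>t-b$, it is at least $(1-16a)(t-4a)/\gamma\ge t'/\gamma$. It therefore dominates $u_{t'}$, and $\operatorname{tr}(TW^{-1})\le1$.

**(C) Charging each threshold to the next.** Define
$$g(\gamma)=1-\mathbb Eu_t(\gamma),\qquad\chi(\gamma)=\Pr(t'<\gamma).$$
Both $\mathbb Eh_t(\gamma)$ and $\gamma\,\mathbb Eh_t(\gamma)$ are at most $\chi(\gamma)$. If $i<J$ and $\gamma>t_i-20a$, then
$$1-u_{t_{i+1}}(\gamma)\ge1-\frac{t_{i+1}}{t_i-20a}\ge\frac\theta J-20a\ge\frac{\theta}{2J}.$$
Since $p_i=2p_{i+1}$ and $p_J\le\eta$, summing over $i$ yields
$$\chi(\gamma)\le\frac{4J}{\theta}\,g(\gamma)+\eta.\tag{7}$$

**(D) Bounding the coreset size.** Let $v=\mathbb E(u_t+16ah_t)$. Apply Lemma 2 to the second inequality in (6) and sum over $s\in\mathcal I$. Together with von Neumann's trace inequality, this gives
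$$an\le\sum_j\gamma_jv(\gamma_j),\qquad\sum_j\frac{\gamma_j}{\mu_j}\le\operatorname{tr}(BM^{-1})\le(1-\eta)an.\tag{8}$$
We have $\gamma v(\gamma)\le2$, so $an\le2d$. By (7) and $64aJ/\theta\le1$, we also have $v\le1-g+16a\chi\le1+\eta/2$. Separating the first $k$ terms in (8),
$$an\le2k+(1+\eta/2)\sum_{j>k}\gamma_j\le2k+(1-\eta/2)an.$$
Consequently,
$$an\le\min\{4k/\eta,\,2d\}\le64k\theta^2/\eta,$$
and $n\le12800kJ/\eta$.

An eigenvalue of $W$ exceeds one only if the corresponding $\gamma_j$ exceeds $1/2$. By (8), this happens for at most $k+2an\le9k/\eta$ indices.

**(E) Bounding the volume.** Put $\beta=1+4\theta\le2$, so that $1+2\theta\le\beta t\le1+4\theta$. Define
$$\psi_t(\gamma,\mu)=-\log\big(\mu u_t(\gamma)\big)+\beta\gamma\big(u_t(\gamma)-1/\mu\big).$$
Jensen's inequality and $\log(t/t')\le40a$ give
$$-\log\mathbb Eu_{t'}(\gamma)\le-\mathbb E\log u_t(\gamma)+40a\chi(\gamma).$$
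By (8), the quantity $\beta\sum_j\gamma_j(v(\gamma_j)-1/\mu_j)$ is nonnegative. Adding it, and using $16a\beta\gamma\,\mathbb Eh_t(\gamma)\le32a\chi(\gamma)$, we obtain
$$\log\frac{\det W}{\det M}\le\sum_{j=1}^d\big[\mathbb E\psi_t(\gamma_j,\mu_j)+72a\chi(\gamma_j)\big].\tag{9}$$

First consider $j>k$, where $\mu_j=1$. If $\gamma\le t$, then $\psi_t(\gamma,1)=0$. If $x=\gamma/t>1$, then
$$\psi_t(\gamma,1)=\log x-\beta t(x-1)\le-2\theta(x-1)\le-2\theta\big(1-u_t(\gamma)\big).$$
By (7) and $288aJ/\theta\le2\theta$, the $j$-th term of (9) is at most
$$-2\theta g(\gamma_j)+\frac{288aJ}{\theta}g(\gamma_j)+72a\eta\le\frac{\eta}{32}.$$

Next consider $j\le k$. If $\gamma\ge t$, put $y=\beta\gamma/\mu$. Then
$$\psi_t(\gamma,\mu)=\log y-y+\beta t-\log(\beta t)\le\beta t-1-\log(\beta t)\le8\theta^2.$$
On $[0,t]$, the function $\psi_t(\cdot,\mu)$ is nondecreasing because $\mu\ge1$, so the same bound holds there. Each of these $k$ terms is therefore at most $8\theta^2+72a\le9\theta^2$.

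The sum in (9) is thus at most $9k\theta^2+\eta d/32\le\eta d$. Finally,
$$r(W)^2\le e^\eta r(M)^2=\frac{e^\eta}{1-\eta}\,r(M^\star)^2\le\frac{r(M^\star)^2}{(1-\eta)^2}.\qquad\square$$

### A.3 Proof of Theorem 2

**(A) Competitiveness.** The matrix $W(B,\tau)$ is continuous and nondecreasing in $\tau$, and it dominates $\tau I$. The least covering floor therefore exists and minimizes the determinant for a given multiset. Applying Theorem 1 to the sources proves competitiveness.

**(B) Validity.** Write $n=n_\star$. Let $\tau_{\mathcal I,s}$ be the least floor with which $\mathcal I$ covers source $s$. The least floor covering all sources is $\max_s\tau_{\mathcal I,s}$. The output is therefore one of
$$\mathcal N\le S\binom{S+n}{n}$$
candidates $W(B_{\mathcal I},\tau_{\mathcal I,s})$.

Each candidate depends on at most $n+1$ sources. Condition on those sources. If the candidate misses a fresh domain with probability greater than $x$, it covers all remaining sources with probability at most $e^{-x(S-n-1)}$. A union bound and integration give
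$$\Pr(T_0\text{ is not covered})\le\int_0^\infty\min\{1,\mathcal Ne^{-x(S-n-1)}\}\,dx=\frac{1+\log\mathcal N}{S-n-1}.$$
For $S\ge4n$, this is $O((n/S)\log(S/n))$. It is at most $\delta$ once $S\ge C'(n/\delta)\log(1/\delta)$ for a sufficiently large absolute constant $C'$. □

### A.4 Proof of Theorem 3

**(A) Validity.** For $s=0,\dots,S$, define $\lambda_s^+$ as in (4), using the sum of all $S+1$ domains in place of $G$. Adding the target can only decrease the inverse in (4), so $\lambda_s^+\le\lambda_s$ for every source.

If the target is not covered, then $\lambda_0^+>\widehat\lambda$. Hence at most $m-1$ other indices have a value $\lambda_s^+$ at least as large as the target's. In any list of numbers, at most $m$ indices have this property. By exchangeability, the target has it with probability at most $m/(S+1)$.

**(B) Reconstructing one source from the others.** Relabel the sources so that $\lambda_1,\dots,\lambda_m\ge\widehat\lambda$. Set $X_i=T_i^{1/2}$ and $X=[X_1,\dots,X_m]$. Let $H$ be the orthogonal projection onto the row space of $U^\top X$. Put $K=I-H$ and $E=XK$, and partition these matrices by source.

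Since $U^\top E=0$ and $M^{-1}\succeq\sigma^{-2}(I-UU^\top)$,
$$\sum_{i=1}^m\|E_i\|_F^2\le\|(I-UU^\top)X\|_F^2\le m\sigma^2.\tag{10}$$

Let $h_i=\|H_{ii}\|_{\rm op}$. Then $\sum_ih_i\le\operatorname{tr}H=k$. With $Y_i=U^\top X_i$, we also have
$$H_{ii}=Y_i^\top\Big(\sum_{j\le m}Y_jY_j^\top\Big)^{-1}Y_i,\qquad\sum_{j\le m}Y_jY_j^\top\succeq\Big(1+\frac{m-1}L\Big)Y_iY_i^\top .$$
Thus $h_i\le L/(L+m-1)$, and $\sum_ih_i\le\kappa$.

Suppose $h_i<1$, and let $V=K_{\cdot i}K_{ii}^{-1}$, whose $i$-th block is the identity. Expanding $XV=E_iK_{ii}^{-1}$ gives the block deletion identity of least squares,
$$X_i=-\sum_{j\ne i}X_jV_j+E_iK_{ii}^{-1}.$$
Because $V^\top V=K_{ii}^{-1}$,
$$\sum_{j\ne i}\|V_j\|_F^2=\operatorname{tr}(K_{ii}^{-1}-I)\le\frac{\operatorname{tr}H_{ii}}{1-h_i}.$$
Since $G-T_i\succeq\sum_{j\le m,\,j\ne i}X_jX_j^\top$, Lemma 1(c) gives, for every $\lambda>0$,
$$(1-h_i)^2\operatorname{tr}\!\left[T_i\big(c(G-T_i)+\lambda I\big)^{-1}\right]\le\frac{\operatorname{tr}H_{ii}}c+\frac{\|E_i\|_F^2}{\lambda}.\tag{11}$$
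This inequality is trivial when $h_i=1$.

**(C) Bounding the floor and the volume.** For $0<\lambda<\widehat\lambda$, the trace in (11) exceeds one for all $i\le m$. Summing (11), and using (10) and the Cauchy–Schwarz inequality,
$$\frac{(m-\kappa)^2}{m}\le\sum_{i=1}^m(1-h_i)^2\le\frac kc+\frac{m\sigma^2}{\lambda}.$$
Letting $\lambda\uparrow\widehat\lambda$ shows that $\widehat\lambda/\sigma^2$ is at most the first term in (1). This is also true if $\widehat\lambda=0$. The arithmetic–geometric mean inequality now gives
$$\frac{r(\widehat M)^2}{r(M)^2}=\det(\widehat MM^{-1})^{1/d}\le\frac{\operatorname{tr}(\widehat MM^{-1})}{d}\le\frac{cS}d+\frac{\widehat\lambda}{\sigma^2}.\qquad\square$$

### A.5 Proof of Theorem 4

Fix an $R$-competitive rule. In each construction, a domain is either *inactive*, with second moment $\varepsilon^2I$, or *active*, with second moment $xx^\top+\varepsilon^2I$. By Lemma 1(b), a region covering an active target contains $\sqrt\rho\,x_0$. Conditioning below always includes the rule's randomness and the set of active positions.

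We use the fact that a binomial variable with mean at most an integer $j$ is at most $j$ with probability at least $1/2$ (Kaas & Buhrman, 1980).

**(A) Infinite ratios: cases 1 and 3.** Let the active vectors be independent standard Gaussians. Let $\mathcal E$ be the event that the target is active and at most $k$ sources are active.

In case 1, activate a uniformly random set of $m+1$ positions. Then $\Pr(\mathcal E)=(m+1)/(S+1)>\delta$. In case 3, activate positions independently with probability $p=\min\{1,k/S\}$. Then $\Pr(\mathcal E)\ge p/2>\delta$.

On $\mathcal E$, the support
$$M_\varepsilon=2\sum_{\text{active sources}}x_sx_s^\top+2d\varepsilon^2I$$
is $k$-spiked and covers the sources. Since $k<d$, its determinant tends to zero with $\varepsilon$. Competitiveness forces $\operatorname{vol}\widehat A\to0$. The vector $x_0$ has bounded density and is independent of the sources, so the conditional probability that $\sqrt\rho\,x_0\in\widehat A$ tends to zero. By dominated convergence, the rule misses the target with probability greater than $\delta$ for small $\varepsilon$.

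**(B) The exchangeable constant: case 2.** Put $N=m+1$, $\alpha=1-k/N$ and $\varepsilon=1/d$. By the Schur–Horn theorem, there is a rank-$k$ orthogonal projection $P$ on $\mathbb R^N$ whose diagonal entries all equal $k/N$. Embed $\mathbb R^N$ in $\mathbb R^d$, draw a Haar-distributed orthogonal matrix $O$, and assign the vectors
$$O\big(d\,Pe_i+(I-P)e_i\big),\qquad i=1,\dots,N,$$
to uniformly random distinct positions. The other positions are inactive. This sequence is exchangeable, and the target is active with probability $N/(S+1)>\delta$.

Let $M=d^3OPO^\top+\sigma^2I$, where $\sigma^2=(\alpha+1/d)/(1-1/d)$. Every domain satisfies
$$\operatorname{tr}(TM^{-1})\le\frac1d+\frac{\alpha+1/d}{\sigma^2}=1.$$
Hence $r(\widehat A)\le R\,r(M)=R\sqrt\alpha+o(1)$.

Condition on the assignment, with the target active, and on the $m$ source vectors. Let $\mathcal V$ be their span. The Gram matrix of the $N$ vectors is $d^2P+I-P$, and its inverse has diagonal entries $\alpha+k/(Nd^2)$. The distance from $x_0$ to $\mathcal V$ is therefore
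$$\ell=\big(\alpha+k/(Nd^2)\big)^{-1/2}.$$
The component of $x_0$ in $\mathcal V$ is determined by the conditioning. Its other component is uniform on the sphere of radius $\ell$ in $\mathcal V^\perp$.

Independently draw $\zeta\in(0,1-1/d)$ with density proportional to $\zeta^{d-m-1}$, and draw $w$ uniformly from the ball of radius $\varepsilon/d$ in $\mathcal V$. Set $z=\sqrt\rho\,(\zeta x_0+w)$. Since
$$\|T_0^{-1/2}z\|\le\sqrt\rho\,(\zeta+1/d)<\sqrt\rho,$$
coverage of the target implies $z\in\widehat A$ by Lemma 1(b).

The component of $z$ in $\mathcal V^\perp$ is uniform on a ball. Given that component, the component in $\mathcal V$ is uniform on a ball of fixed radius. Thus $z$ is uniform on a set $\Omega$ with
$$r(\Omega)^d=\frac{\omega_{d-m}\,\omega_m}{\omega_d}\big((1-1/d)\ell\big)^{d-m}d^{-2m},$$
where $\omega_j$ is the volume of the unit ball in $\mathbb R^j$. It follows that $r(\Omega)\to\alpha^{-1/2}$.

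The conditional coverage probability is at most
$$\big(r(\widehat A)/r(\Omega)\big)^d\le(R\alpha+o(1))^d.$$
This tends to zero when $R<1/\alpha=(m+1)/(m+1-k)$.

**(C) The i.i.d. rate: case 4.** Let $j=\lfloor2\delta S/k\rfloor+1$, $p=\min\{1,jk/S\}$ and $\varepsilon=1/d$. Then $p/2>\delta$ and $R^2<1+1/j$.

Draw $y_1,\dots,y_k\sim N(0,I)$ independently. Given these vectors, generate the domains independently as follows. Domain $s$ draws a uniform type $i_s\in\{1,\dots,k\}$ and a vector $g_s\sim N(0,I/d)$. With probability $p$ it is active, with $x_s=y_{i_s}+g_s$.

By Lemma 1(c), all domains are covered by
$$M=d\sum_{i=1}^ky_iy_i^\top+\sigma^2I,\qquad\sigma^2=\frac{\max_s\|g_s\|^2+1/d}{1-1/d}.$$
As $d\to\infty$, we have $r(M)\to1$ in probability. Fix $R<R'<\sqrt{1+1/j}$. Then $r(\widehat A)\le R'$ with probability tending to one.

With probability at least $p/2$, the target is active and at most $j$ active sources share its type. On this event, condition on all types and source vectors. The vector $x_0$ is then Gaussian with covariance $\nu I$, where
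$$\nu\ge\frac1d+\frac1{1+jd}=\frac{1+1/j-o(1)}d .$$
Among sets of a given volume, a ball centered at the mean has the largest Gaussian measure. Hence, when $r(\widehat A)\le R'$, the conditional probability that $\sqrt\rho\,x_0\in\widehat A$ is at most $\Pr(\nu\chi_d^2\le R'^2)$, which tends to zero.

For large $d$, the rule therefore misses the target with probability greater than $\delta$, averaged over $y_1,\dots,y_k$. It does so for some fixed choice of these vectors, and under that choice the domains are i.i.d. □

## B Limitations

First, we do not know whether the two logarithms in Theorem 2 are necessary. Its rule enumerates coresets and is not efficient for large $k/\eta$, whereas the efficient rule of Theorem 3 is near-optimal only when $d$ is large relative to $S$ and $k$. Second, the constant in (2) concerns exchangeable domains. For i.i.d. domains we determine only the order. Third, both rules may use more than $k$ nonisotropic directions, and a radius ratio $R$ corresponds to a volume ratio $R^d$. Finally, we fix the representation and prototype in advance, measure volume in the tangent space, and report no experiments.
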